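# The Cost of Not Knowing the Radius in Short-Tailed Generalized Pareto Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much efficiency is lost by not knowing the contamination radius when a generalized Pareto distribution has negative shape $\xi$ and the target is its upper endpoint or an extreme quantile. In smooth models this loss is a bounded factor. We show that the best efficiency any estimator can guarantee over all radii stays bounded away from zero for $\xi>-1/2$ and for $\xi\le-1$. It is of order $1/\log\log n$ at $\xi=-1/2$, and of order $(\log n)^{-2(1+\xi)}$ for $-1<\xi<-1/2$. In the last range we also find the exact constant, and we show that an iterated logarithm is still lost when errors are measured in probability. One explicit estimator, which uses neither the shape nor the radius, attains all these bounds. We also determine the minimax rate for every known radius.

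*MSC 62F35, 62F12, 62G32*

## 1 Introduction

A generalized Pareto distribution (GPD) is usually fitted in order to extrapolate to very high quantiles. If its shape is negative, these quantiles approach a finite endpoint. Much of the information on the endpoint sits in the few largest observations, which are also the ones most suspect of being outliers.

Ruckdeschel and Horbenko (2013) derive optimally-robust estimators for the GPD. For a gross error neighborhood of known radius they propose the OMSE, which minimizes the maximal asymptotic mean squared error. For unknown radius they propose the radius maximin estimator RMXE. Its efficiency over all radii is 68% at $\xi=0.7$ and at least 63% for $\xi\in[0,2]$. We ask what becomes of such a guarantee for the endpoint of a short-tailed GPD.

**Literature:** The radius maximin criterion is due to Rieder, Kohl and Ruckdeschel (2008). It is formulated for $L_2$-differentiable models, as in Rieder (1994). In such models any estimator with bounded influence function has a positive guaranteed efficiency.

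The GPD is not $L_2$-differentiable for $\xi\le-1/2$. Without contamination, its endpoint can then be estimated faster than at rate $n^{-1/2}$; see Woodroofe (1972, 1974), Ibragimov and Has'minskii (1981) and Smith (1985). For heavy tails, Bhattacharya, Kallitsis and Stoev (2019) study data-driven trimming of the largest observations.

Chen, Gao and Ren (2018) bound the minimax rate under contamination from below by the larger of the ideal rate and a total variation modulus. Chen, Gao and Ren (2016) ask for a general rule for this rate. Jain, Orlitsky and Ravindrakumar (2022) remove the need to know the radius at the price of a constant factor, provided the error bounds for all larger radii hold simultaneously. Unbounded costs are known for nonparametric density estimation (Liu and Gao 2019) and for confidence intervals (Luo and Gao 2024); for testing, see Vallinayagam, Pensia and Jog (2026). We know of no earlier result of this kind for point estimation in a classical parametric family.

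Several of our tools are borrowed.

- The least favorable distributions have the clipped likelihood ratio of Huber (1965), with unequal radii as in Luo and Gao (2024).
- The change of measure follows Lepski (1990) and Brown and Low (1996). Lepski and Spokoiny (1997) and Tsybakov (1998) obtained exact adaptive constants in this way for nonparametric problems.
- Scale-dependent critical values and mixtures over scales are used as in Dümbgen and Spokoiny (2001).
- Minima of precision-corrected bounds appear in Chernozhukov, Lee and Rosen (2013).

**Considered estimators:** Our lower bounds cover all estimators, even those that know the shape. For the upper bounds we start from Pickands' estimator and form bias-corrected linear estimators that skip the $k$ largest observations. We combine these into an *adaptively skipped estimator* (ASE).

**Contribution of this article:** Theorem 3.1 gives the minimax rate for every negative shape and every known radius. For $-1<\xi<-1/2$ it can exceed the general lower bound just mentioned by a power of $n$. Theorem 4.1 gives the order of the maximin efficiency for every negative shape. For $-1<\xi<-1/2$, Theorem 4.2 shows that the maximin efficiency relative to the OMSE risk is asymptotic to

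$$|1+2\xi|\left(\frac{1+\xi}{(1+2\xi)^2\log n}\right)^{2(1+\xi)} .$$

Theorem 4.3 gives the exact constants behind this formula, both in mean square and in probability.

**Structure of the paper:** Section 2 introduces the model, and Section 3 treats known radius and defines efficiency. Section 4 presents the estimators and the main results. Section 5 transfers them to high quantiles, and Section 6 concludes. Appendix A analyzes the estimators, and Appendix B contains the remaining proofs.

## 2 Model Setting

### 2.1 Generalized Pareto Distribution

We take the threshold to be known and equal to $0$. For shape $\xi<0$ and scale $\beta>0$ put

$$\gamma=-\xi,\qquad \alpha=1/\gamma,\qquad \omega=\beta/\gamma .$$

The c.d.f. is then $F_\omega(x)=1-(1-x/\omega)^\alpha$ on $[0,\omega]$. The relative distance to the endpoint, $y=1-x/\omega$, has density $\alpha y^{\alpha-1}$ on $(0,1)$. The scores for $\log\omega$ and for $\alpha$ are

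$$\Lambda_\omega=(\alpha-1)/y-\alpha,\qquad \Lambda_\alpha=1/\alpha+\log y .$$

For $1/2\le\gamma<1$, the score $\Lambda_\omega$ is integrable but not square integrable. In particular, the smoothness assertion in Proposition 2.1 of Ruckdeschel and Horbenko (2013, arXiv version) needs the restriction $\xi>-1/2$. Their numerical results are not affected.

Throughout, $\gamma$ is fixed and $n\ge n_0(\gamma)$. The constants $c,C>0$, and those implied by $\asymp$, depend on $\gamma$ only.

### 2.2 Deviations from the Ideal Model

The observations are i.i.d. with a law $Q$ in

$$\mathcal U(\omega,\varepsilon)=\{(1-\varepsilon)F_\omega+\varepsilon H:\ H\text{ a probability on }(0,\infty)\},\qquad 0\le\varepsilon\le\tfrac12 .$$

These sets increase with $\varepsilon$. We write $m=n\varepsilon$ for the expected number of outliers and $r=\sqrt n\,\varepsilon$ for the usual standardized radius.

## 3 Robust Statistics

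### 3.1 Minimax Risk for Known Radius

For an estimator $S$ of $\omega$ let

$$\mathrm{MSE}_n(S,\varepsilon)=\sup_{\omega>0}\ \sup_{Q\in\mathcal U(\omega,\varepsilon)}\mathrm E_Q\min\{1,(S/\omega-1)^2\},\qquad M_n(\varepsilon)=\inf_S\mathrm{MSE}_n(S,\varepsilon).$$

The loss is truncated because all observations may be outliers. The infimum is over all estimators, which may depend on $\gamma$ and $\varepsilon$.

**Theorem 3.1.** *Uniformly in $\varepsilon\in[0,1/2]$ we have $M_n(\varepsilon)\asymp\rho_n(m)^2$, where*

$$\rho_n(m)=\begin{cases}n^{-1/2}+m/n,&\gamma<1/2,\\ \{n\log(e+n/(1+m)^2)\}^{-1/2}+m/n,&\gamma=1/2,\\ n^{-\gamma}(1+m)^{2\gamma-1}+m/n,&1/2<\gamma<1,\\ \{(1+m)/n\}^{\gamma},&\gamma\ge1.\end{cases}$$

For $1/2<\gamma<1$ the ideal rate is $n^{-\gamma}$ and the total variation modulus is of order $\varepsilon$. At $\varepsilon=n^{-\gamma}$ the true rate exceeds both by the factor $n^{(1-\gamma)(2\gamma-1)}$.

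### 3.2 Influence Functions and the OMSE

The optimization problem that defines the OMSE involves only bounded influence functions $\psi$, so it makes sense whenever the scores are integrable. For the endpoint, with the shape as nuisance parameter, its value is

$$\mathrm{asMSE}(r)=\inf\{\mathrm E\psi^2+r^2\sup\psi^2:\ \mathrm E\psi=0,\ \mathrm E\psi\Lambda_\alpha=0,\ \mathrm E\psi\Lambda_\omega=1\}.$$

**Proposition 3.2.** *Let $1/2<\gamma<1$ and $c_\gamma=(2\gamma-1)\{\gamma/(1-\gamma)\}^{2-2\gamma}$. Then*

$$\mathrm{asMSE}(r)\ge\max\{c_\gamma r^{4\gamma-2},\gamma^2r^2\}\ \text{ for all }r>0,\qquad \mathrm{asMSE}(r)\sim c_\gamma r^{4\gamma-2}\ \text{ as }r\to0 .$$

Thus $\mathrm{asMSE}(r)\to0$ as $r\to 0$, and every fixed influence function has least favorable efficiency zero. To get an informative answer we must let the efficiency depend on $n$.

### 3.3 Efficiency

We define the least favorable efficiency with respect to two benchmarks:

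$$\mathrm{eff.ru}^*_n(S)=\inf_{0\le\varepsilon\le1/2}\frac{M_n(\varepsilon)}{\mathrm{MSE}_n(S,\varepsilon)},\qquad \mathrm{eff.ru}_n(S)=\inf_{1/n\le\varepsilon\le1/2}\frac{\mathrm{asMSE}(\sqrt n\,\varepsilon)}{n\,\mathrm{MSE}_n(S,\varepsilon)} .$$

The first compares $S$ with the best estimator that knows the radius. The second uses the benchmark of Ruckdeschel and Horbenko (2013), and we consider it for $1/2<\gamma<1$. Its range starts at one expected outlier, where $\mathrm{asMSE}/n$ reaches the order $n^{-2\gamma}$ of the ideal risk.

## 4 Estimators

Let $Y_1\ge\dots\ge Y_n$ be the ordered sample. All endpoint estimators below are scale equivariant.

### 4.1 Starting Estimator

With $q_2=Y_{\lceil n/2\rceil}$ and $q_3=Y_{\lceil n/4\rceil}$, the estimator of Pickands (1975) is

$$\hat\gamma=\log_2\frac{q_2}{q_3-q_2},\qquad \hat\omega=\frac{q_2^2}{2q_2-q_3}.$$

If $q_2<q_3<2q_2$ fails, we set $(\hat\gamma,\hat\omega)=(0,Y_1)$. A hat on any other quantity means that $\gamma$ is replaced by $\hat\gamma$.

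### 4.2 Skipped Estimators

**Fixed skipping.** Let $K=\lfloor n/2\rfloor$. For $1\le k\le n/8$ and $k<j\le K$ put

$$W_k=\sum_{j=k+1}^Kj^{-2\gamma},\qquad w_j=\frac{j^{-2\gamma}}{W_k},\qquad b_k=\frac{k^{-\gamma}}{W_k},\qquad \sigma_k^2=\frac{(k+1)k^{-2\gamma}+W_k}{W_k^2},$$

and define

$$T_k=\sum_{j=k+1}^K\hat w_j\,\{Y_j+\hat\omega\,(j/n)^{\hat\gamma}\}.$$

In units of $\omega n^{-\gamma}$, the standard error of $T_k$ is about $\sigma_k$, and each outlier raises $T_k$ by at most about $b_k$. Outliers can hardly lower $T_k$. This suggests taking the smallest of a family of upper confidence limits.

**Adaptive skipping.** We use those points of the grid

$$k_l=\lfloor\exp\{(l-1)/(1+\log l)\}\rfloor,\qquad l=1,2,\dots,$$

that do not exceed $n/(8\sqrt{\log\log n})$, and call the largest one $\bar k$. Note that $k_1=1$, $k_{l+1}/k_l\to1$ and $\log l\sim\log\log k_l$. For $k=k_l$ let

$$u_l=1+\log l+2\log(1+\log l),\qquad t_l=u_l+\log(W_1/W_k),$$

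$$\pi_l=\sigma_k\sqrt{2t_l}+b_kt_l,\qquad s_k=\{\log(n/k)\}^{-1/4}.$$

Define

$$S'=\min_l\big\{T_{k_l}+\hat\omega\,n^{-\hat\gamma}(1+s_{k_l})\hat\pi_l\big\},\qquad S''=\min_{k\le n/8}\big\{Y_k+\hat\omega\,(4k/n)^{\hat\gamma}\big\}.$$

With $\eta=n^{-1/2}\log n$, set

$$\mathrm{ASE}=\begin{cases}\hat\omega,&\hat\gamma<\frac12-\eta,\\ \text{the point of }[\hat\omega(1-\eta),\hat\omega(1+\eta)]\text{ closest to }S',&\frac12-\eta\le\hat\gamma<1-\eta,\\ S'',&\hat\gamma\ge1-\eta.\end{cases}$$

The variant $\mathrm{ASE}^\circ$ is defined in the same way, but with $t_l=u_l$.

### 4.3 Synopsis of the Theoretical Properties

**Theorem 4.1.** *Both $\sup_S\mathrm{eff.ru}^*_n(S)$ and $\mathrm{eff.ru}^*_n(\mathrm{ASE})$ have the exact order given in the last column of Table 1.*

| shape | ideal rate $\rho_n(0)$ | maximin efficiency |
|---|---|---|
| $-1/2<\xi<0$ | $n^{-1/2}$ | $1$ |
| $\xi=-1/2$ | $(n\log n)^{-1/2}$ | $1/\log\log n$ |
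| $-1<\xi<-1/2$ | $n^{\xi}$ | $(\log n)^{-2(1+\xi)}$ |
| $\xi\le-1$ | $n^{\xi}$ | $1$ |

*Table 1. Orders of magnitude for endpoint estimation.*

**Theorem 4.2.** *For $1/2<\gamma<1$,*

$$\sup_S\mathrm{eff.ru}_n(S)\ \sim\ \mathrm{eff.ru}_n(\mathrm{ASE})\ \sim\ e_n:=(2\gamma-1)\left(\frac{1-\gamma}{(2\gamma-1)^2\log n}\right)^{2-2\gamma}.$$

For example, $e_n=1/(2\sqrt{\log n})$ at $\xi=-3/4$.

To describe the error at a given radius, put

$$k^*=\frac{(1-\gamma)^2m^2}{\gamma(2\gamma-1)t},\qquad \Delta(m,t)=n^{-\gamma}m\,(k^*)^{\gamma-1}=n^{-\gamma}m^{2\gamma-1}\left(\frac{\gamma(2\gamma-1)t}{(1-\gamma)^2}\right)^{1-\gamma}.\tag{4.1}$$

**Theorem 4.3.** *Let $1/2<\gamma<1$.*

*(a) Mean square. We have $\mathrm{MSE}_n(\mathrm{ASE},0)=O(n^{-2\gamma})$. Let $m\to\infty$, $m=O(\sqrt n)$ and $t=2(2\gamma-1)\log m$. Then*

$$\mathrm{MSE}_n(\mathrm{ASE},m/n)\le(1+o(1))\,\Delta(m,t)^2 .$$

*Conversely, any estimators with $\mathrm{MSE}_n(S_n,0)\le n^{-2\gamma}m^{o(1)}$ satisfy*

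$$\mathrm{MSE}_n(S_n,m/n)\ge(1-o(1))\,\Delta(m,t)^2 .$$

*(b) Probability. Fix $a\in(0,1)$. In the ideal model, $n^\gamma(\mathrm{ASE}^\circ/\omega-1)$ is tight. If $m\to\infty$ and $m=O(\sqrt n)$, then uniformly in $\omega$ and $Q\in\mathcal U(\omega,m/n)$,*

$$Q^n\big\{|\mathrm{ASE}^\circ/\omega-1|\le(1+a)\Delta(m,\log\log m)\big\}\to1 .$$

*Conversely, suppose that $n^\gamma(S_n-1)$ is tight under $F_1$. Then there are $m_n\in[n^{1/4},n^{1/2}]$, $\omega_n$ and $Q_n\in\mathcal U(\omega_n,m_n/n)$ with*

$$Q_n^n\big\{|S_n/\omega_n-1|\ge(1-a)\Delta(m_n,\log\log m_n)\big\}\to1 .$$

Part (a) includes the usual neighborhoods $\varepsilon=r/\sqrt n$ with $r>0$ fixed. On each of them, an estimator that attains the ideal rate has a standardized risk $n\,\mathrm{MSE}_n$ growing at least like $(\log n)^{2-2\gamma}$.

The optimal number of observations to skip is $k^*$. Up to a logarithm, this is the *square* of the number of outliers.

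## 5 Application to High Quantiles

**Corollary 5.1.** *Let $0<p=p_n\le1/n$. Theorems 3.1 and 4.1–4.3 also hold for the relative error in estimating the $(1-p)$-quantile $\omega(1-p^\gamma)$, with each estimator multiplied by $1-p^{\hat\gamma}$.*

## 6 Conclusion

For the endpoint and the extreme quantiles of a short-tailed GPD, a positive efficiency can be guaranteed over all radii exactly when $\xi\notin(-1,-1/2]$. Inside this interval the loss is unbounded, and adaptive skipping attains the smallest possible loss.

The results are asymptotic and pointwise in the shape. The error terms decay slowly, and we make no claim about moderate sample sizes. Exact constants are obtained only for $-1<\xi<-1/2$.

## Appendix A. Estimators

By equivariance we take $\omega=1$. The number $N$ of outliers is $\mathrm{Bin}(n,\varepsilon)$. In this appendix we condition on $N=\nu$. All bounds hold whatever the values of the outliers.

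### A.1 Representation and Starting Estimator

Let $\Gamma_j=E_1+\dots+E_j$, with independent standard exponential $E_i$. The $j$-th largest ideal observation can be represented as $1-\kappa(\Gamma_j/n)^\gamma$, where $\kappa=(n/\Gamma_{n-\nu+1})^\gamma$. Inserting $\nu$ outliers gives

$$Y_j\ge1-\kappa(\Gamma_j/n)^\gamma\quad(j\le n-\nu),\qquad Y_j\le1-\kappa(\Gamma_{j-\nu}/n)^\gamma\quad(j>\nu).\tag{A.1}$$

Put

$$Z=n^{-1/2}\max_{j\le n+1}|\Gamma_j-j|,\qquad D=(1+Z)/\sqrt n+\nu/n .$$

We have $\log\mathrm E\,e^{s(E_1-1)}\le s^2$ for $|s|\le1/2$. Doob's inequality therefore yields

$$\mathrm P(Z>z)\le2e^{-z^2/8},\qquad 0\le z\le\sqrt n.\tag{A.2}$$

By (A.1), $q_2$ and $q_3$ are within $CD$ of $1-2^{-\gamma}$ and $1-4^{-\gamma}$ when $D$ is small. Hence there are $C_0\ge1$ and $d_0\in(0,1/8]$ such that

$$|\hat\gamma-\gamma|+|\hat\omega-1|+|\kappa-1|\le C_0D\qquad\text{whenever }D\le d_0.\tag{A.3}$$

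Define

$$G=\Big\{Z\le\frac{\log n}{8C_0},\quad |\Gamma_j-j|\le\sqrt j\,\log^2n\ \text{ for all }j\le n+1\Big\}.$$

By (A.2) and Chernoff's bound, $\mathrm P(G^c)$ tends to zero faster than any power of $n$. The loss is bounded, so $G^c$ can be ignored. We write $\|X\|=(\mathrm E[X^2\mathbb 1_G\mid N=\nu])^{1/2}$.

Let $\nu_n=\sqrt n\log n/(4C_0)$. On $G$,

$$C_0D\le\eta/2\ \text{ if }\nu\le\nu_n,\qquad D+\eta\le C\nu/n\ \text{ if }\nu>\nu_n.\tag{A.4}$$

### A.2 Skipped Estimators

Let $1/2\le\gamma<1$ and $k\le n/8$. Comparison with integrals gives $W_k\asymp k^{1-2\gamma}$ for $\gamma>1/2$, and $W_k\asymp\log(n/k)$ for $\gamma=1/2$. Consequently

$$\sigma_k^2\asymp\frac1{W_k},\quad b_k\le\frac{\sigma_k}{\sqrt k},\quad \frac{n^{1-2\gamma}}{W_k}\le Cs_k^4,\quad \frac{W_1}{W_k}\le Ck,\quad 1\le t_l\le C\log(ek_l),\tag{A.5}$$

and $n^{-\gamma}W_1^{-1/2}\asymp\rho_n(0)$.

**Proposition A.1 ($T_k$).** *Let $1/2\le\gamma<1$, $\nu\le\nu_n$ and $k\le n/8$.*

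*(a) There are constants $a_i\ge0$ with $\sum a_i^2\le\sigma_k^2$ and $\max a_i\le b_k$ such that, on $G$,*

$$n^\gamma(1-T_k)\le L_k+Cs_k^2\sigma_k(1+Z)+Cn^{\gamma-1}\nu,\qquad L_k=\sum_ia_i(E_i-1).$$

*(b) If $k\ge\nu$, then*

$$n^\gamma\|(T_k-1)_+\|\le(1+n^{-1/3}+C\nu/k)\,\nu b_k+C\sigma_k+Cn^{\gamma-1}\nu .$$

*Proof.* We first bound two plug-in errors. By (A.3) and (A.4), on $G$ and uniformly in $j$ and $k$,

$$\kappa\hat w_j/w_j=1+O(\eta\log n),\qquad |\hat\omega(j/n)^{\hat\gamma}-\kappa(j/n)^\gamma|\le CD\,(j/n)^\gamma\log(en/j).$$

We have $\sum_{j\le n}j^{-\gamma}\log(en/j)\le Cn^{1-\gamma}$. So by (A.5), replacing $\hat\omega(j/n)^{\hat\gamma}$ by $\kappa(j/n)^\gamma$ changes $n^\gamma T_k$ by at most

$$CDn^{1-\gamma}/W_k\le R_k:=Cs_k^2\sigma_k(1+Z)+Cn^{\gamma-1}\nu .$$

Next suppose $|x_j|\le\sqrt j\log^2n$. By Cauchy–Schwarz, $\sum w_jj^{\gamma-1/2}\le\sigma_k\sqrt{\log n}$. Therefore

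$$\Big|\sum_j(\kappa\hat w_j-w_j)j^{\gamma-1}x_j\Big|\le C\eta\,\sigma_k\log^4n\le s_k^2\sigma_k.\tag{A.6}$$

(a) By (A.1) and concavity of $x\mapsto x^\gamma$,

$$n^\gamma(1-T_k)\le\sum_j\kappa\hat w_j(\Gamma_j^\gamma-j^\gamma)+R_k\le\gamma\sum_j\kappa\hat w_jj^{\gamma-1}(\Gamma_j-j)+R_k .$$

By (A.6) we may replace $\kappa\hat w_j$ by $w_j$. The first term then becomes $L_k$, with

$$a_i=\frac\gamma{W_k}\sum_{j=\max(i,k+1)}^Kj^{-\gamma-1}\le\frac{\max(i-1,k)^{-\gamma}}{W_k}\quad(i\le K),\qquad a_i=0\quad(i>K).$$

The stated bounds on the $a_i$ follow.

(b) The weighted geometric–harmonic mean inequality gives, for $x\ge0$,

$$x^\gamma\ge\frac{x}{\gamma+(1-\gamma)x}\ge1+\gamma(x-1)-(x-1)^2 .$$

Apply this with $x=\Gamma_{j-\nu}/j$ and use (A.1) to get

$$n^\gamma(T_k-1)\le\sum_j\kappa\hat w_j\big\{\gamma j^{\gamma-1}(j-\Gamma_{j-\nu})+j^{\gamma-2}(j-\Gamma_{j-\nu})^2\big\}+R_k .$$

In the linear part write $j-\Gamma_{j-\nu}=\nu-\{\Gamma_{j-\nu}-(j-\nu)\}$. The term $\nu$ contributes at most $(1+n^{-1/3})\nu b_k$. Up to the error (A.6), the centered term contributes $-\sum_ia_{i+\nu}(E_i-1)$, whose norm is at most $\sigma_k$. The quadratic part has norm at most

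$$C\sum_jw_jj^{\gamma-2}(\nu^2+j)\le C(\nu^2/k+1)b_k .$$

Finally, $b_k\le\sigma_k$ and $\|Z\|\le C$. ∎

Let $\mathcal R(\nu)=\|\min\{1,|\mathrm{ASE}-1|\}\|$.

**Proposition A.2 (ASE).**

*(a) If $\gamma<1/2$ or $\gamma\ge1$, then $\mathcal R(\nu)\le C\rho_n(\nu)$.*

*(b) If $1/2\le\gamma<1$ and $\nu>\nu_n$, then $\mathcal R(\nu)\le C\nu/n$.*

*(c) If $1/2\le\gamma<1$ and $\nu\le\nu_n$, then $\|(1-\mathrm{ASE})_+\|\le C\rho_n(0)+C\nu/n$. Moreover, uniformly over grid points $k=k_l\ge\nu$,*

$$n^\gamma\mathcal R(\nu)\le(1+o(1)+C\nu/k)\,\nu b_k+(1+o(1))\,\pi_l+C\sigma_k+Cn^{\gamma-1}\nu.\tag{A.7}$$

*(d) In the situation of (c), the right side of (A.7) with $t_l=u_l$ bounds $n^\gamma\|(\mathrm{ASE}^\circ-1)_+\|$. Also $n^\gamma(1-\mathrm{ASE}^\circ)\le O_P(1)+Cn^{\gamma-1}\nu$, uniformly in $\nu$.*

*Proof.* (c) By (A.3) and (A.4), on $G$ the second branch of the definition applies, and $[\hat\omega(1-\eta),\hat\omega(1+\eta)]$ contains $1$. So ASE lies between $1$ and $S'$. Furthermore,

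$$\hat\omega n^{-\hat\gamma}\hat\pi_l=n^{-\gamma}\pi_l\{1+O(\eta\log n)\}.$$

Hence the penalty added to $T_k$ lies between $n^{-\gamma}(1+s_k/2)\pi_l$ and $n^{-\gamma}(1+2s_k)\pi_l$. Since $s_k\to0$ uniformly on the grid, Proposition A.1(b) bounds $n^\gamma\|(S'-1)_+\|$ by the right side of (A.7).

For the other direction, $s_k\to0$ and $t_l\ge1$ give

$$Cs_k^2(1+Z)\le\tfrac12s_k\sqrt{2t_l}+(Z-4\sqrt{t_l})_+ .$$

Proposition A.1(a) therefore yields, on $G$,

$$n^\gamma(1-S')\le Cn^{\gamma-1}\nu+\max_lA_l,\qquad A_l=(L_{k_l}-\pi_l)_++\sigma_{k_l}(Z-4\sqrt{t_l})_+ .$$

Lemma 1 of Laurent and Massart (2000), applied to $2E_i\sim\chi^2_2$, states that for $a_i\ge0$ and $x>0$,

$$\mathrm P\Big\{\sum a_i(E_i-1)>\big(2x\sum a_i^2\big)^{1/2}+x\max a_i\Big\}\le e^{-x}.$$

Thus, for $k=k_l$ and $x\ge0$,

$$\mathrm P\{L_k-\pi_l>\sigma_k(\sqrt{2x}+x)\}\le e^{-t_l-x}.$$

By (A.2) we also have $\mathrm P(Z-4\sqrt{t_l}>x,\ G)\le2e^{-2t_l-x^2/8}$. Together these give

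$$\|A_l\|^2\le C\sigma_{k_l}^2e^{-t_l},\qquad \mathrm P(A_l>0,\ G)\le3e^{-t_l}.\tag{A.8}$$

Since $\sum e^{-u_l}<\infty$, the choice of $t_l$ gives $\sum_l\|A_l\|^2\le C/W_1$. As $1/W_1\le\sigma_k^2$ for every $k$, both assertions follow.

(d) The argument up to (A.8) is unchanged. Each fixed $A_l$ is tight, and the probabilities in (A.8) are summable uniformly in $n$. Hence $\max_lA_l$ is tight.

(a), (b) The bounds are trivial for $\nu>d_0n/2$. Otherwise $D\le d_0$ on $G$. After decreasing $d_0$, (A.3) and (A.4) determine the branches that can occur:

- only the first, if $\gamma<1/2$;
- only the first two, if $\gamma<1$;
- only the third, if $\gamma>1$, or if $\gamma=1$ and $\nu\le\nu_n$.

The error in the first branch is at most $C_0D$. For $\nu>\nu_n$, the error in the first two branches is at most $C(D+\eta)\le C\nu/n$. It remains to treat $S''$ for $\gamma\ge1$.

For $\nu<k\le n/8$ we have

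$$|\hat\gamma-\gamma|\log(n/k)\le C_0(\eta+\nu/n)\log\{n/(1+\nu)\},$$

which is small if $d_0$ is small. So $\hat\omega(4k/n)^{\hat\gamma}$ is within a factor $2$ of $\kappa(4k/n)^\gamma$. Taking $k=\nu+1$ and using $Y_{\nu+1}\le1$ gives $S''-1\le C\{(1+\nu)/n\}^\gamma$.

In the other direction, use (A.1) and $(4k)^\gamma/2\ge(2k)^\gamma$. With $\Gamma_0=0$,

$$n^\gamma(1-S'')\le\kappa\Gamma_\nu^\gamma+\kappa\max_k\Gamma_k^\gamma\,\mathbb 1\{\Gamma_k>2k\}.$$

The first term has norm at most $C(1+\nu)^\gamma$. The second has bounded norm, because $\mathrm P(\Gamma_k>2k)$ decays geometrically in $k$. ∎

### A.3 Unconditional Bounds

The variable $V=\max\{1,(1+N)/(1+m)\}$ has moments of every order, bounded uniformly in $n$ and $\varepsilon$. The definition of $\rho_n$ gives $\rho_n(N)\le CV^{1+\gamma}\rho_n(m)$. Therefore

$$\mathrm E\,\rho_n(N)^2\le C\rho_n(m)^2.\tag{A.9}$$

**Proposition A.3.** *For all $\nu$,*

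$$\mathcal R(\nu)\le C(\log\log n)^{1/2}\rho_n(\nu)\qquad(\gamma=1/2),\tag{A.10}$$

$$\mathcal R(\nu)\le Cn^{-\gamma}(1+\nu)^{2\gamma-1}\log^{1-\gamma}(e+\nu)+C\frac\nu n(\log\log n)^{(1-\gamma)/2}\qquad(1/2<\gamma<1).\tag{A.11}$$

*The same bounds, with $m$ in place of $\nu$, hold for $\mathrm{MSE}_n(\mathrm{ASE},m/n)^{1/2}$.*

*Proof.* By Proposition A.2(b) we may assume $\nu\le\nu_n$, and then $\nu\le\bar k$. We apply (A.7), noting that $\pi_l\le C\sigma_k\sqrt{t_l}$ by (A.5).

For $\gamma=1/2$, take the first grid point $k\ge\min\{(1+\nu)^2,\bar k\}$. Then $n^{-1/2}\sigma_k\le C\rho_n(\nu)$ and $t_l\le C\log\log n$. If $k\ge(1+\nu)^2$, then $\nu b_k\le\sigma_k$. Otherwise $k=\bar k$, and $n^{-1/2}\nu b_k\le C(\nu/n)(\log\log n)^{1/4}$.

For $\gamma>1/2$, the right side of (A.7) is at most

$$C\nu k^{\gamma-1}+Ck^{\gamma-1/2}\sqrt{\log(ek)}.$$

Take the first grid point $k\ge\min\{(1+\nu)^2/\log(e+\nu),\bar k\}$, which is at least $\nu$.

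The last assertion follows from the moment bounds on $V$. ∎

## Appendix B. Proofs

Here $P=F_1$, $y=1-x$, and $\mathrm E$ denotes expectation under $P$ or $P^n$. For $\gamma<1$ and $0<h\le1$ put

$$\psi_h=\frac1{\max(y,h)},\qquad v(h)=\mathrm E\psi_h^2=h^{\alpha-2}+\alpha\int_h^1y^{\alpha-3}\,dy .$$

Thus $v(h)\asymp1$ for $\gamma<1/2$, and $v(h)=1+2\log(1/h)$ for $\gamma=1/2$. For $\gamma>1/2$ we have $v(h)=(2h^{\alpha-2}-\alpha)/(2-\alpha)$. In all three cases $\mathrm E(1/y)=\alpha/(\alpha-1)$.

**Lemma B.1.** *Let $\gamma<1$ and $0<2\delta\le h\le1$. Put $g=(1-\delta\psi_h)^{\alpha-1}$ and define $Q$ by $dQ/dP=g/\mathrm Eg=1+\varphi$. Then $Q$ is a contamination of $F_{1-\delta}$ in proportion at most $\delta h^{\alpha-1}(1-\delta)^{-\alpha}$, and*

$$\sup|\varphi|\le C\delta/h,\qquad \chi^2:=\mathrm E\varphi^2\le C\delta^2v(h).$$

*If $\gamma\ge1/2$, $h\to0$ and $\delta/h\to0$, then $\chi^2\sim(\alpha-1)^2\delta^2v(h)$.*

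*Proof.* We have $g\,\alpha y^{\alpha-1}\ge\alpha(y-\delta)_+^{\alpha-1}$, with equality for $y\ge h$. The right side is $(1-\delta)^\alpha$ times the density of $F_{1-\delta}$. The difference of the two sides has mass

$$h^\alpha(1-\delta/h)^{\alpha-1}-(h-\delta)^\alpha=\delta(h-\delta)^{\alpha-1}.$$

Since $\mathrm Eg\ge(1-\delta)^\alpha$, this proves the first claim.

The two bounds follow from $0\le1-g\le C\delta\psi_h$. In the stated limit, $1-g\sim(\alpha-1)\delta\psi_h$ uniformly, while $\mathrm E(1-g)=O(\delta)$ and $v(h)\to\infty$. This gives the asymptotics of $\chi^2=\mathrm{Var}(g)/(\mathrm Eg)^2$. ∎

**Lemma B.2.** *Let $1/2<\gamma<1$, $a\in(0,1)$, $m=O(\sqrt n)$, $t\to\infty$ and $t=o(m)$. In Lemma B.1 take $h=(k^*/n)^\gamma$ and $\delta=(1-a)\Delta(m,t)$. Then eventually $Q\in\mathcal U(1-\delta,m/n)$, and $\mathcal L=dQ^n/dP^n$ satisfies*

$$Q^n\{\mathcal L>e^{(1-a)t}\}\to0 .$$

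*Proof.* By (4.1) we have $h\to0$ and

$$\delta/h=(1-a)m/k^*\to0,\qquad \delta h^{\alpha-1}=(1-a)m/n,\qquad n\delta^2h^{\alpha-2}=(1-a)^2m^2/k^* .$$

Lemma B.1 gives the first claim and $n\chi^2\sim2(1-a)^2t$.

Because $\sup|\varphi|\to0$, the mean of $\log\mathcal L$ under $Q^n$ is

$$n\,\mathrm E(1+\varphi)\log(1+\varphi)\sim n\chi^2/2\sim(1-a)^2t,$$

and its variance is $O(t)$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 3.1.** *Lower bound.* We use the two-point argument. Suppose $P'\in\mathcal U(1,\varepsilon)$ and $Q'\in\mathcal U(1-\delta,\varepsilon)$ have $n$-fold products at total variation distance at most $1/2$. Considering the event $\{S>1-\delta/2\}$ then shows that $M_n(\varepsilon)\ge\delta^2/16$.

For $\gamma\ge1$, the density of $F_{1-\delta}$ exceeds that of $F_1$ on $(0,1-\delta)$. So the two laws are at distance $\delta^\alpha$. The two neighborhoods therefore intersect for $\delta=\varepsilon^\gamma$, and the ideal laws themselves can be used for $\delta=(2n)^{-\gamma}$.

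For $\gamma<1$, we have $F_1\ge(1-\delta)^\alpha F_{1-\delta}$ as measures. So $F_1\in\mathcal U(1-\gamma\varepsilon,\varepsilon)$ and $M_n(\varepsilon)\ge c\varepsilon^2$. This suffices when $(1+m)^2>n$.

Otherwise apply Lemma B.1 with $h=\{(1+m)^2/n\}^\gamma$ and $\delta=c\{nv(h)\}^{-1/2}$. This $\delta$ has the order of the first term of $\rho_n(m)$. Since $v(h)\ge h^{\alpha-2}$,

$$\delta\le ch/(1+m),\qquad \delta h^{\alpha-1}\le c(1+m)/n .$$

For small $c$, the contamination proportion of $Q$ is at most $\varepsilon+1/(4n)$. Hence $Q$ is within $1/(4n)$ of some $Q'\in\mathcal U(1-\delta,\varepsilon)$. For small $c$ we also have $n\chi^2\le1/5$, so $P^n$ and $Q^n$ are at distance at most $\frac12(e^{1/5}-1)^{1/2}<1/4$. The two-point argument applies to $P$ and $Q'$.

*Upper bound.* For $\gamma<1/2$ and for $\gamma\ge1$, use Proposition A.2(a) and (A.9).

Let $1/2\le\gamma<1$ and $k=\lceil8(1+m)^2\rceil$. If $k>n/8$, use $\hat\omega$. By (A.3) its risk is at most $C(1/n+\varepsilon^2)\le C\rho_n(m)^2$.

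If $k\le n/8$, use $S=\min(T_k,\mathrm{ASE})$, and note that $n^{-\gamma}\sigma_k\le C\rho_n(m)$. For $\nu\ge8m$,

$$\mathrm P(N=\nu)\le(em/\nu)^\nu\le(e/8)^\nu,\tag{B.1}$$

so the event $\{N>\nu_n\}$ is negligible. Let $\nu\le\nu_n$.

- Propositions A.1(a) and A.2(c) give $\|(1-S)_+\|\le Cn^{-\gamma}\sigma_k+C\nu/n$.
- If $\nu\le k$, Proposition A.1(b) gives $\|(S-1)_+\|\le Cn^{-\gamma}\sigma_k\{1+\nu/(1+m)\}+C\nu/n$.
- If $\nu>k$, the truncated positive error has norm at most $\mathcal R(\nu)$. By (A.5), and (A.7) at the first grid point above $\nu$, we have $\mathcal R(\nu)\le C(1+\nu)\rho_n(0)$.

Square these bounds and average over $N$, using (B.1) for the third. ∎

**Proof of Proposition 3.2.** Let $\psi$ satisfy the constraints, and put $b=\sup|\psi|$ and $s^2=\mathrm E\psi^2$. Then $1=(\alpha-1)\mathrm E(\psi/y)\le\alpha b$, so $b\ge\gamma$.

Split $1/y=(1/y-\psi_h)+\psi_h$. The first part is nonnegative with mean $h^{\alpha-1}/(\alpha-1)$. Hence

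$$1\le bh^{\alpha-1}+(\alpha-1)s\sqrt{v(h)}\le(r^2b^2+s^2)^{1/2}\Big(\frac{h^{2\alpha-2}}{r^2}+\frac{2(\alpha-1)^2h^{\alpha-2}}{2-\alpha}\Big)^{1/2}.$$

The outer inequality also holds for $h>1$. Indeed, the two integrals involved can only increase when $\alpha y^{\alpha-1}dy$ is extended to $(0,\infty)$, where they equal $h^{\alpha-1}/(\alpha-1)$ and $2h^{\alpha-2}/(2-\alpha)$. Choosing $h^\alpha=(\alpha-1)r^2$ gives

$$r^2b^2+s^2\ge(2\gamma-1)r^2h^{2-2\alpha}=c_\gamma r^{4\gamma-2}.$$

Now let $r\to0$, with the same $h$. Both $\mathrm E\psi_h$ and $\mathrm E\psi_h\log y$ stay bounded. We can thus meet the two homogeneous constraints by subtracting from $\psi_h$ a combination, with bounded coefficients, of two fixed bounded functions. This does not change the leading order of the divergent quantities

$$\sup\psi_h=\frac1h,\qquad v(h)\sim\frac{2h^{\alpha-2}}{2-\alpha},\qquad(\alpha-1)\mathrm E\frac{\psi_h}y\sim\frac{h^{\alpha-2}}{2\gamma-1}.$$

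After normalization, the criterion is asymptotic to

$$(2\gamma-1)^2r^2h^{2-2\alpha}+2\gamma(2\gamma-1)h^{2-\alpha}=c_\gamma r^{4\gamma-2}.\qquad∎$$

**Proof of Theorem 4.3.** *Upper bounds.* The claims for the ideal model follow from Propositions A.3 and A.2(d).

Let $t=2(2\gamma-1)\log m$ in part (a) and $t=\log\log m$ in part (b). In both cases $k^*/m\to\infty$ and $k^*=o(\bar k)$. So there is a grid point $k=k_l\sim k^*$, and for it

$$W_k\sim\frac{k^{1-2\gamma}}{2\gamma-1},\qquad b_k\sim(2\gamma-1)k^{\gamma-1},\qquad\sigma_k^2\sim2\gamma(2\gamma-1)k^{2\gamma-1},\qquad t_l\sim t .$$

For $|\nu/m-1|\le m^{-1/4}$, formula (4.1) now gives

$$\nu b_k\sim(2\gamma-1)\,mk^{\gamma-1},\qquad\pi_l\sim2(1-\gamma)\,mk^{\gamma-1}.$$

The other terms in (A.7) are of smaller order. Hence the right side of (A.7) is $(1+o(1))\,n^\gamma\Delta(m,t)$.

The event $\{|N/m-1|>m^{-1/4}\}$ has probability at most $m^{-1/2}$. In (a) its contribution is $o(\Delta^2)$, because (A.11) gives $\mathcal R(N)=O(V^2\Delta)$. In (b) we need the bound with probability tending to one. The proof of Proposition A.1(b) bounds $n^\gamma(T_k-1)$ by $(1+o(1))\nu b_k$ plus a remainder of norm $o(n^\gamma\Delta)$. On $G$, the penalty is at most $(1+o(1))n^{-\gamma}\pi_l$. Thus $\mathrm{ASE}^\circ-1\le(1+o_P(1))\Delta$. Proposition A.2(d) gives $1-\mathrm{ASE}^\circ\le o_P(\Delta)$.

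*Lower bound in (a).* Take $Q$ and $\delta$ from Lemma B.2, and let $A=\{|S_n-1|>a\delta\}$. By Markov's inequality and the hypothesis,

$$P^n(A)\le m^{-2(2\gamma-1)+o(1)}=e^{-t(1+o(1))}.$$

Hence

$$Q^n(A)\le Q^n\{\mathcal L>e^{(1-a)t}\}+e^{(1-a)t}P^n(A)\to0 .$$

Outside $A$, the relative error for the endpoint $1-\delta$ is at least $(1-a)\delta=(1-a)^2\Delta$. Let $a\downarrow0$. The argument applies equally along subsequences.

*Lower bound in (b).* Put

$$t=\log\log n,\qquad J=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad m_j=n^{1/4}(\log n)^j\quad(1\le j\le J).$$

Lemma B.2 supplies $Q_j,\delta_j,h_j,\varphi_j,\mathcal L_j$. Its conclusions hold uniformly in $j$, because they hold along every sequence $j=j_n$.

For $i<j$, use $0\le1-g\le C\delta\psi_h$ and $\psi_{h_i}\le1/y$ to get

$$n\,\mathrm E\varphi_i\varphi_j\le Cn\delta_i\delta_j\,\mathrm E(\psi_{h_j}/y)\le Cn\delta_i\delta_jh_j^{\alpha-2}\le Ct\,\frac{\delta_i}{\delta_j}\le Ct(\log n)^{1-2\gamma}\to0 .$$

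Let $\bar{\mathcal L}=J^{-1}\sum_j\mathcal L_j\mathbb 1\{\mathcal L_j\le e^{(1-a)t}\}$. Lemma B.2 gives $\mathrm E\bar{\mathcal L}\to1$, and

$$\mathrm E\bar{\mathcal L}^2\le\frac{(\log n)^{1-a}}J+\max_{i<j}(1+\mathrm E\varphi_i\varphi_j)^n\le1+o(1).$$

So $\bar{\mathcal L}\to1$ in $L_2(P^n)$.

By tightness, $B=\{|S_n-1|\le n^{-\gamma}\log n\}$ satisfies $P^n(B)\to1$. Therefore

$$\max_jQ_j^n(B)\ge\mathrm E\bar{\mathcal L}\,\mathbb 1_B\to1 .$$

On $B$, the relative error for the endpoint $1-\delta_j$ is at least $(1-o(1))\delta_j$. Since $\log\log m_j\sim t$ and $a$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.1.** The lower bounds for $\mathrm{eff.ru}^*_n(\mathrm{ASE})$ follow from Theorem 3.1, Propositions A.2(a) and A.3, and (A.9). Since $\mathrm{eff.ru}^*_n\le1$, only the two middle rows of Table 1 need an upper bound. Let $S_n$ be arbitrary.

*Case $1/2<\gamma<1$.* If $\mathrm{MSE}_n(S_n,0)>n^{-2\gamma}\log n$, the efficiency at $\varepsilon=0$ is at most $C/\log n$. Along the remaining $n$, apply Theorem 4.3(a) with $m=\sqrt n$. It bounds the efficiency by $C(\log n)^{-2(1-\gamma)}$.

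*Case $\gamma=1/2$.* If $n\,\mathrm{MSE}_n(S_n,0)>(\log n)^{-3/4}$, the efficiency at $\varepsilon=0$ is at most $C(\log n)^{-1/4}$. Otherwise apply Lemma B.1 with $h=1/\log n$ and $\delta=1/(2\sqrt n)$. Then $Q\in\mathcal U(1-\delta,\varepsilon)$ for $\varepsilon=1/(\sqrt n\log n)$, and $n\chi^2\sim\frac12\log\log n$.

For $A=\{|S_n-1|>\delta/2\}$, the Cauchy–Schwarz and Markov inequalities give

$$Q^n(A)^2\le e^{n\chi^2}P^n(A)\le(\log n)^{-1/4+o(1)}\to0 .$$

Hence $\mathrm{MSE}_n(S_n,\varepsilon)\ge c/n$. By Theorem 3.1, however, $M_n(\varepsilon)\asymp1/(n\log\log n)$. ∎

**Proof of Theorem 4.2.** With $m=r\sqrt n$, formula (4.1) gives the identity

$$\frac{c_\gamma r^{4\gamma-2}}{n\,\Delta\big(m,(2\gamma-1)\log n\big)^2}=e_n.\tag{B.2}$$

Let $S_n$ be arbitrary. If $\mathrm{MSE}_n(S_n,0)>n^{-2\gamma}\log n$, then by Proposition 3.2 the efficiency at $\varepsilon=1/n$ is at most $C/\log n=o(e_n)$. Along the remaining $n$, take $r=1/\log n$, so that $2\log m\sim\log n$. Theorem 4.3(a), Proposition 3.2 and (B.2) bound the efficiency by $(1+o(1))e_n$.

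For ASE, take any sequence $\varepsilon_n\in[1/n,1/2]$. Passing to subsequences leaves three cases.

- If $m$ is bounded, Propositions 3.2 and A.3 show that the efficiency is bounded away from zero.
- If $m\to\infty$ and $r$ is bounded, then $2\log m\le(1+o(1))\log n$. Theorem 4.3(a), Proposition 3.2 and (B.2) give efficiency at least $(1-o(1))e_n$.
- If $r\to\infty$, Proposition A.3 gives $n\,\mathrm{MSE}_n(\mathrm{ASE},\varepsilon_n)=o\big(r^2(\log n)^{2-2\gamma}\big)$. As $\mathrm{asMSE}(r)\ge\gamma^2r^2$, the efficiency is of larger order than $e_n$.

Hence $\mathrm{eff.ru}_n(\mathrm{ASE})\ge(1-o(1))e_n$. ∎

**Proof of Corollary 5.1.** The lower bounds allow $\gamma$ to be known, and then the quantile is a known multiple of $\omega$.

For the upper bounds it suffices to control $|p^{\hat\gamma}-p^\gamma|$ on $G$ for $\nu\le d_0n/2$. If $\nu\le\nu_n$, this difference is at most

$$\eta\,p^{\gamma-\eta}\log(1/p)\le C\eta\,n^{-\gamma}\log n=o(\rho_n(0)).$$

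If $\nu>\nu_n$, it is at most $CD\le C\nu/n$, which is enough for $\gamma\le1$. For $\gamma>1$, the proof of Proposition A.2(a) gives

$$p^{\hat\gamma}\le\{4(1+\nu)/n\}^{\hat\gamma}\le C\rho_n(\nu),$$

and clearly $p^\gamma\le\rho_n(0)$. ∎
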